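# Limited Memory, Set Driven Inference and Conservativeness: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kinber and Stephan proved that three requirements on learning languages from text are equally powerful: set driven inference, inference with limited long term memory, and conservative inference with linear memory. Their proof passes through three successive machines. We prove the full theorem with one. The new machine takes the first sequence on which the given learner is stable, trims the learner's guess, and deletes the small words that have not yet been seen. The deletion makes it conservative, so no normal form for the learner is needed.

## 1 Introduction

A learner in Gold's model [6] reads a text for a language and has to converge to an index for it. A basic question is what such a learner loses when it must forget, or when it must justify its mindchanges. Three restrictions of this kind are considered here, for arbitrary families of r.e. languages.

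The first bounds the long term memory by a function of the size of the data, following Freivalds, Kinber and Smith [4]. The second, due to Wexler and Culicover [10], asks the learner to be set driven, that is, to ignore order and repetitions. The third is Angluin's conservativeness [1]: a guess may be abandoned only when the data contradict it.

Kinber and Stephan [7, Theorem 4.1] showed that the first two restrictions are equivalent, and that the third can then be imposed at no cost. They begin by making a learner with limited memory set driven. Next they pad its guesses with a finite set and a class of finite sets, so that it never returns to an abandoned guess. Finally they trim the guesses to obtain conservativeness. Kötzing and Palenta [8] build on this result. Doskoč and Kötzing [3] strengthen it to witness-based learning, again by first excluding returns to old guesses.

We go from limited memory to a conservative set driven learner directly. Several ingredients are old. Stable sequences and the search for the first one go back to Blum and Blum [2]; see also Schäfer [9] and Fulk [5]. Testing stability on a finite automaton, trimming a guess when it would provoke a mindchange, and falling back on an index for the data all appear in [7]. Trimming relative to a fixed sequence, as below, is used in [3]. Our contribution is the deletion of unseen small words. It takes the place of the padding stage, which is the most involved part of the earlier proof.

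## 2 The Learning Requirements

Words over the finite alphabet $\Sigma$ are identified with natural numbers via the length-lexicographic order, and $[0,n]=\{0,1,\ldots,n\}$. For a finite set $D$ of words, $|D|$ is its cardinality and $\|D\|$ is the total length of its words. $W_e$ is the $e$-th r.e. set in an acceptable numbering. The finite sets $W_{e,0}\subseteq W_{e,1}\subseteq\cdots$ are the stages of its enumeration.

A *sequence over* $X$ is a finite sequence of elements of $X\cup\{\#\}$, where $\#$ is the pause symbol. The set of words occurring in $\sigma$ is $range(\sigma)$. A *text* for $L$ is an infinite sequence of words and pauses in which exactly the words of $L$ occur. The model is that of [7].

**Definition 2.1** An *inductive inference machine* (IIM) $M$ starts with an empty long term memory and reads one symbol at a time. A partial recursive function maps the current memory and the symbol to the new memory and an output. The output is either an index, called a guess, or "?".

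We write $M(\sigma)$ for the *latest guess* made while reading $\sigma$. If there is none, then $M(\sigma)={?}$. If some step diverges, then $M(\sigma)$ is undefined. $M$ *infers* a family $\mathcal L$ if, along every text for every $L\in\mathcal L$, these values are defined and converge to an index for $L$.

**Definition 2.2** $\mathcal L$ is LIM:$g$ *learnable* if some IIM infers it under the following bound. After any sequence $\sigma$ over a language in $\mathcal L$, the memory is a set of at most $|range(\sigma)|$ strings over a fixed finite alphabet, of total length at most $g(\|range(\sigma)\|)$. The function $g$ need not be recursive.

**Definition 2.3** An IIM is *set driven* if its output after reading a nonempty sequence $\sigma$ depends only on $range(\sigma)$. Such a machine is given by a partial recursive function $N$ on finite sets.

An IIM for $\mathcal L$ is *conservative* if the following holds for all sequences $\sigma\tau$ over languages in $\mathcal L$: if it guesses $e$ after $\sigma$ and $e'$ after $\sigma\tau$, and $range(\sigma\tau)\subseteq W_e$, then $e=e'$. The family $\mathcal L$ is CONV:id *learnable* if a conservative IIM infers it with the memory bound $\mathrm{id}(x)=x$.

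A set driven IIM only needs to store $range(\sigma)$, so it can always be run with the memory bound id.

## 3 Technical Summary

**Stable sequences:**
Call $\sigma$ stable on a set if $\sigma$ consists of data from that set and no further data from it change the learner's guess. With limited memory, this can be tested on the finite subsets of a target language.

**Two causes of a mindchange:**
The new learner bases its guess on the first sequence $\sigma_n$ that is stable on the data. New data can upset this choice in only two ways. They can destroy the stability of $\sigma_n$, or they can supply a missing word of an earlier sequence. Such a word is at most $n$.

**Excluding both causes:**
The guess is enumerated only as far as $\sigma_n$ remains stable, and all unseen words up to $n$ are deleted from it. So data lying inside the guess never cause a mindchange. In the limit, neither operation removes anything from the target language.

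## 4 Limited Memory and Set Driven Inference

This section proves the theorem of Kinber and Stephan [7, Theorem 4.1]. The only outside result used is the s-m-n theorem.

**Theorem 4.1** *For every family $\mathcal L$ of r.e. languages, these three conditions are equivalent:*

(a) *$\mathcal L$ is inferred by a set driven* IIM.

(b) *There is a function $g$ such that $\mathcal L$ is* LIM:$g$ *learnable.*

(c) *$\mathcal L$ is* CONV:id *learnable.*

**Proof:** Each of (a) and (c) gives (b) with $g=\mathrm{id}$. For the converse, let $M$ witness (b). We construct a conservative set driven IIM $N$ for $\mathcal L$, which gives both (a) and (c).

Say that $\sigma$ is *stable on* $X$ if $range(\sigma)\subseteq X$ and, for every sequence $\tau$ over $X$, the value $M(\sigma\tau)$ is defined and equals $M(\sigma)$. Clearly:

$$\text{If } \sigma \text{ is stable on } X \text{ and } range(\sigma)\subseteq Y\subseteq X, \text{ then } \sigma \text{ is stable on } Y. \tag{$*$}$$

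**Stable sequences exist** [2]. Let $L\in\mathcal L$ and let $T$ be a text for $L$. $M$ is defined on all sequences over $L$, since each extends to a text for $L$. If none of them were stable on $L$, we could alternately extend a sequence over $L$ so as to change the value of $M$ and append the next symbol of $T$. This would produce a text for $L$ on which $M$ does not converge. So some $\sigma$ is stable on $L$. For any such $\sigma$, the machine converges to $M(\sigma)$ on $\sigma T$, and hence $W_{M(\sigma)}=L$.

**Stability can be tested.** Given $\sigma$ and a finite set $D$, reject if $range(\sigma)\not\subseteq D$. Otherwise run $M$ on $\sigma$. Starting from the resulting memory content, apply all symbols of $D\cup\{\#\}$ to every content found, until no new content appears. Accept if every output met in this search is $M(\sigma)$ or "?", and reject otherwise.

Whenever this test halts, it accepts iff $\sigma$ is stable on $D$. It does halt if $D\subseteq L\in\mathcal L$. For then every step of $M$ converges, and every content found has total length at most $\max\{g(k):k\le\|D\|\}$, which leaves finitely many possibilities.

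**Construction of $N$.** Fix an effective list $\sigma_0,\sigma_1,\ldots$ of all sequences such that $range(\sigma_n)\subseteq[0,n]$. (List every sequence infinitely often and replace offending entries by the empty sequence.) Let

$$S_n=\bigcup\,\{W_{e,t} : e=M(\sigma_n),\ t\ge 0,\ \text{the test accepts } (\sigma_n,W_{e,t})\},$$

where $S_n=\emptyset$ if $M(\sigma_n)$ is undefined or "?". These sets are uniformly r.e. So there is a recursive $h$ with $W_{h(n,A)}=S_n-A$ for all $n$ and all finite $A$. Define

$$N(D)=\begin{cases} h(n,\,[0,n]-D) & \text{for the least } n\le |D| \text{ such that } \sigma_n \text{ is stable on } D;\\ \text{a standard r.e. index for } D & \text{if there is no such } n.\end{cases}$$

We compute $N(D)$ by running the test on $\sigma_0,\ldots,\sigma_{|D|}$. This halts whenever $D\subseteq L\in\mathcal L$.

**$N$ is conservative.** Let $D\subsetneq E$ be finite subsets of a language in $\mathcal L$, with $E\subseteq W_{N(D)}$. We show $N(E)=N(D)$. Since $W_{N(D)}\ne D$, the first case of the definition applies to $D$, with some $n$. Thus $E\subseteq S_n-([0,n]-D)$, which gives

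$$E\subseteq S_n \qquad\text{and}\qquad E\cap[0,n]=D\cap[0,n].$$

$S_n$ is the union of a chain of sets on which $\sigma_n$ is stable. The nonempty finite set $E$ lies in one of them, so $\sigma_n$ is stable on $E$ by $(*)$.

No $\sigma_i$ with $i<n$ is stable on $E$. Otherwise $range(\sigma_i)\subseteq E\cap[0,n]\subseteq D$, and $(*)$ would make $\sigma_i$ stable on $D$, against the choice of $n$. As $n\le|D|\le|E|$, we get

$$N(E)=h(n,[0,n]-E)=h(n,[0,n]-D)=N(D).$$

**$N$ infers $\mathcal L$.** Let $L\in\mathcal L$, let $n$ be least such that $\sigma_n$ is stable on $L$, and let $e=M(\sigma_n)$. Then $W_e=L$. By $(*)$, the test accepts $(\sigma_n,W_{e,t})$ for all large $t$. So $S_n=L$, and $h(n,[0,n]-L)$ is an index for $L$.

Choose a finite $F\subseteq L$ that contains $L\cap[0,n]$ and also, for each $i<n$ with $range(\sigma_i)\subseteq L$, the range of a sequence $\tau$ over $L$ with $M(\sigma_i\tau)\ne M(\sigma_i)$. For every finite $D$ with $F\subseteq D\subseteq L$, the first sequence stable on $D$ is then $\sigma_n$, and $[0,n]-D=[0,n]-L$.

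If $|L|\ge n$, then along any text for $L$ the set $D$ of data eventually contains $F$ and has at least $n$ elements. From then on $N(D)=h(n,[0,n]-L)$. If $|L|<n$, then eventually $D=L$, and $N(L)$ is an index for $L$ by the second case of the definition. ∎

The memory bound was used only to obtain the test. So the same construction also covers *iterative* machines, for which $M(\sigma w)$ is a partial recursive function of $M(\sigma)$ and $w$. Kinber and Stephan make these set driven by a separate argument [7, Theorem 5.3(c)].

**Corollary 4.2** *A family inferred by an iterative* IIM *is also inferred by a conservative set driven* IIM.

**Proof:** For an iterative $M$, induction on the length of $\tau$ shows that $\sigma$ is stable on a finite set $D$ iff $range(\sigma)\subseteq D$ and $M(\sigma w)$ is defined and equal to $M(\sigma)$ for all $w\in D\cup\{\#\}$. Checking these conditions in order is a test that is correct whenever it halts, and it halts if $D\subseteq L\in\mathcal L$. Use it in the proof of Theorem 4.1. ∎

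## 5 Conclusion

One construction turns a learner with limited long term memory into a learner that is set driven, conservative and of linear memory. It needs no intermediate learners, no padding of guesses and no bound on the length of stable sequences. Its verification rests on the existence of stable sequences and on the fact $(*)$ that stability passes to subsets. The same construction applies to any learner whose stability can be tested on the finite subsets of its target languages.
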